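# Short Proofs for the Statistical Cost of Causal Discovery with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to bound the sample cost of learning a causal graph with cycles? Oh, Han, and Park (2026) study linear non-Gaussian models on $p$ variables whose strongly connected components have at most $s$ nodes and $d$ external parents. Their main theorem says that recovering the condensation requires $\Omega(s\log(ep/s)+d\log(ep/d))$ samples. We prove a stronger statement using only the pigeonhole principle and Fatou's lemma: on their model class, no estimator beats a uniform guess in the worst case, at any sample size. This argument sends edge weights to zero, so we also give a short proof that keeps the original weights. Finally, we reprove their recovery guarantee for BlockExo by a dimension count and a polarization identity, and remove its principal-invertibility assumption.

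## 1 Introduction

The graph of a cyclic linear non-Gaussian (LiNG) model is generally not identifiable (Lacerda et al., 2008). Its condensation, which records the strongly connected components (SCCs) and the edges between them, is identifiable (Sharifian et al., 2025; Madaleno et al., 2026). Oh, Han, and Park (2026), hereafter OHP, prove a sample lower bound for this target (their Theorem 3.1). They complement it with a guarantee for their algorithm BlockExo (their Theorem 5.2).

The original proof of the lower bound combines a Kullback–Leibler (KL) estimate for non-Gaussian densities, two packings, and Fano's inequality. The theorem needs none of these. An estimator run on data from the edgeless model must output some condensation rarely. That condensation can be realized with arbitrarily weak edges, and by continuity the estimator still outputs it rarely when it is the correct answer.

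**Related work.** To our knowledge, the proofs in OHP are the only earlier proofs of these theorems. Their lower bound follows the Fano arguments of Gao et al. (2022) and Oh et al. (2025). It is well known that weak dependence obstructs uniform consistency (Robins et al., 2003), and OHP give a two-variable instance in their Proposition E.1. Our observation is that this obstruction already implies their main theorem. Appendix A compares the proofs and gives further credits.

This paper makes three contributions.

- **The lower bound by continuity.** A proof of a few lines gives the main theorem of OHP with constant $1$, together with the exact minimax risk (Theorem 3.1).
- **The lower bound at fixed edge weights.** One $2\times2$ calculation gives both structural costs on the two families used by OHP (Proposition 3.2).
- **Recovery without principal invertibility.** One subspace argument gives block exogeneity and sparse adjustment together (Theorem 4.1). It leads to a short proof of the BlockExo guarantee (Theorem 5.2).

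The appendix contains complete proofs. They use no result of OHP.

## 2 Model and recovery target

**Cyclic LiNG model.** Let $V=\{1,\dots,p\}$ and
$$X=BX+\varepsilon,$$
where $B$ has zero diagonal and $I-B$ is invertible. The noises $\varepsilon_i$ are independent and centered, their variances are positive and finite, and no two are Gaussian. The graph $G$ has an edge $j\to i$ when $B_{ij}\ne0$. The data are $n$ independent copies of $X$, and $\Sigma=\operatorname{Cov}(X)$.

**Recovery target.** The condensation $G^{\rm sc}$ consists of the partition of $V$ into SCCs, with an edge $S\to T$ between distinct SCCs whenever $G$ has an edge from $S$ to $T$.

**Structural parameters.** Let $P_{\rm ext}(C)$ be the set of nodes outside $C$ that have a child in $C$. Write $s_{\max}$ and $d_B$ for the maxima of $|S|$ and $|P_{\rm ext}(S)|$ over SCCs $S$. Put
$$h(x)=x\log(ep/x),\qquad h(0)=0.$$
On $[0,p]$, the function $h$ is increasing and subadditive, and $x\le h(x)\le p$.

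OHP impose two regularity conditions.

**Assumption 2.1 (Principal invertibility).** All principal minors of $I-B$ are nonzero.

**Assumption 2.2 (Tails and eigenvalues).** The eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$, and every linear form $Y=a^\top X$ of unit variance satisfies $\mathbb E\exp(Y^2/K^2)\le2$.

## 3 Necessary sample costs

Let $\mathcal M_{p,s,d}(K,\lambda)$ consist of the models that satisfy both assumptions and have $s_{\max}\le s$ and $d_B\le d$. Write $\mathbb P_M^n$ for the law of the data under a model $M$. Estimators may be randomized.

**Theorem 3.1 (Sample-complexity lower bound).** *Let $p,s,n\ge1$ and $d\ge0$ be integers. Let $N$ be the number of condensations of graphs on $V$ with $s_{\max}\le s$ and $d_B\le d$. Every estimator satisfies*
$$\sup_{M\in\mathcal M_{p,s,d}(2,4)}\mathbb P_M^n\big(\widehat G^{\rm sc}\ne G^{\rm sc}(M)\big)\ge1-\frac1N. \tag{1}$$
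*In particular, for $p\ge4$, $1\le s,d\le p/2$, and $0<\delta<1$, this supremum is at least $\delta$ whenever*
$$n\le(1-\delta)\Big[s\log\frac{ep}{s}+d\log\frac{ep}{d}\Big]. \tag{2}$$

The second assertion is Theorem 3.1 of OHP, with universal constants $K=2$, $\lambda=4$, and $c_{\rm lb}=1$. The first assertion is sharp, because a uniform guess among the $N$ condensations attains it.

Thus no finite sample size suffices on this class, since it allows arbitrarily weak edges. To interpret the rate in (2) as a structural cost, one must fix the edge strength, as OHP do inside their proof. The next result recovers this additional content.

For a $k$-element set $S\subseteq\{2,\dots,p\}$, let $u_S=\mathbf 1_S/\sqrt k$, and let $w$ be the first coordinate vector. Define
$$B_S=\beta\,(wu_S^\top+\theta\,u_Sw^\top),\qquad \theta\in\{0,1\}.$$
For $\theta=0$, the graph is acyclic and $S$ is the parent set of node $1$. For $\theta=1$, the set $S\cup\{1\}$ is an SCC and the condensation has no edges. With $\beta=1/2$ and the noise of Appendix B.1, these are exactly the two families of OHP.

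**Proposition 3.2 (Lower bound at fixed edge weights).** *Let $p\ge4$, $1\le k\le p/2$, $0<\beta\le1/2$, and $\theta\in\{0,1\}$. The models $B_S$ satisfy both assumptions with $(K,\lambda)=(2,4)$, and every estimator has*
$$\max_S\mathbb P_{B_S}^n\big(\widehat G^{\rm sc}\ne G^{\rm sc}(B_S)\big)\ge1-\frac{5(7n\beta^2+\log2)}{h(k)}.$$

The idea is to reveal the non-Gaussian part of the noise to the estimator. The resulting KL divergence is invariant under rotations, and up to rotation $B_S$ is a fixed $2\times2$ matrix padded with zeros. Taking $k=\max\{s-1,d\}$ gives a second proof of the theorem of OHP, with $c_{\rm lb}=37$.

## 4 Population principles for recovery

### 4.1 Block exogeneity with sparse adjustment

Call a set *ancestral* if it has no external parents. A *candidate* is a triple $(F,C,P)$ with $F$ ancestral, $\varnothing\ne C\subseteq R:=V\setminus F$, and $P\subseteq F$. Let $e_C(P)$ be the residual of the population least-squares regression of $X_C$ on $X_P$. The residual that OHP denote by $r_{P,C}(j)$ equals $e_j(C\cup P)$.

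**Theorem 4.1 (Block exogeneity).** *For any cyclic LiNG model and any candidate, the following are equivalent.*

- *(i) $P_{\rm ext}(C)\subseteq P$.*
- *(ii) The coordinates of $e_C(P)$ and of $\varepsilon_C$ have the same linear span.*
- *(iii) $e_C(P)$ is independent of $\big(X_F,\ e_{R\setminus C}(C\cup P)\big)$.*
- *(iv) Each $e_c(P)$, $c\in C$, is uncorrelated with each $X_k$, $k\in F$, and independent of each $e_j(C\cup P)$, $j\in R\setminus C$.*

We say that such a candidate *passes*. The case $P=F$ gives Theorem 4.1 of OHP. The conjunction of their conditions $\mathsf{UP}$ and $\mathsf{OUT}$ follows from (iii) and implies (iv), so their Proposition 4.3 follows as well. Assumption 2.1 is not needed.

The main step is to show that (iv) forces the span of $e_C(P)$ to be spanned by individual noises. A noise is a linear combination of $X_{C\cup P}$ only if its node and all the parents of that node lie in $C\cup P$. Counting dimensions then gives (i).

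### 4.2 Recovering the condensation

**Algorithm 1 (BlockExo, due to OHP).** Given search bounds $s\ge s_{\max}$ and $d\ge d_B$, start from $F=\varnothing$ and repeat the following until $F=V$.

1. Scan the pairs $C\subseteq V\setminus F$, $P\subseteq F$ with $1\le|C|\le s$ and $|P|\le d$, in increasing order of $|C|+|P|$ and then of $|C|$. Stop at the first pair judged to pass. If there is none, return failure.
2. Output $C$ as a component, with an edge from each earlier component that meets $P$.
3. Replace $F$ by $F\cup C$.

Let $\mathcal A$ be the set of candidates whose *size* $|C|+|P|$ is at most $s_{\max}+d_B$.

**Corollary 4.2 (Exact recovery).** *If all candidates in $\mathcal A$ are judged correctly, BlockExo returns $G^{\rm sc}$.*

## 5 Finite-sample recovery

### 5.1 Scores and margins

The definitions in this subsection are those of OHP. Let $\mathcal D\ge0$ be a dependence measure on standardized pairs that vanishes exactly under independence. With empty maxima equal to zero, a candidate has the scores
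$$D^{\rm up}=\max_{c\in C,\,k\in F}|\operatorname{Cov}(e_c(P),X_k)|,\qquad D^{\rm out}=\max_{c\in C,\,j\in R\setminus C}\mathcal D\big(e_c(P),e_j(C\cup P)\big).$$
With empty minima equal to $+\infty$, the margins are
$$\Delta_{\rm par}=\min_{\mathcal A}\{D^{\rm up}:e_C(P)\ne e_C(F)\},$$
$$\Delta_{\mathcal D}=\min_{\mathcal A}\{D^{\rm out}:e_C(P)=e_C(F),\ P_{\rm ext}(C)\not\subseteq F\}.$$
By uniqueness of orthogonal projection, $D^{\rm up}=0$ exactly when $e_C(P)=e_C(F)$. Together with Theorem 4.1, this makes both margins positive.

The empirical scores $\widehat D^{\rm up}$ and $\widehat D^{\rm out}$ use least-squares residuals fitted on the full centered sample, sample covariances with divisor $n$, and an estimator $\widehat{\mathcal D}$. Define
$$\ell(t;\delta)=h(t)+\log\frac{64p\,2^t\,t^2(t+1)}{\delta},\qquad L=h(s_{\max})+h(d_B)+\log\frac{64p\,s_{\max}}{\delta}.$$

**Assumption 5.1 (Accuracy of the dependence estimator).** There is a constant $c_{\mathcal D}$ with the following property for all $1\le t\le p$, $0<\delta<1$, and $n\ge c_{\mathcal D}\ell(t;\delta)$. With probability at least $1-\delta/3$, every pair entering $D^{\rm out}$ for any candidate of size $t$ satisfies $|\widehat{\mathcal D}-\mathcal D|\le c_{\mathcal D}\sqrt{\ell(t;\delta)/n}$.

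### 5.2 Recovery guarantee

Judge a candidate of size $t$ to pass if both empirical scores are at most $\tau(t)=\kappa\sqrt{\ell(t;\delta)/n}$.

**Theorem 5.2 (Sample bound for BlockExo).** *Suppose Assumptions 2.2 and 5.1 hold. There is a constant $\kappa$, depending only on $(K,\lambda,c_{\mathcal D})$, such that for every $0<\delta<1$ and all search bounds $s\ge s_{\max}$, $d\ge d_B$,*
$$n\ge36\kappa^2L\max\{1,\Delta_{\rm par}^{-2},\Delta_{\mathcal D}^{-2}\}\quad\Longrightarrow\quad\Pr(\widehat G^{\rm sc}=G^{\rm sc})\ge1-\delta.$$

This is Theorem 5.2 of OHP with Assumption 2.1 removed. Its proof needs no error bound for regression coefficients. A residual variance is a minimum of variances, so it inherits their relative error. A residual covariance is a quarter of the difference of two residual variances.

## 6 Discussion

The lower bound of OHP rests on two facts: the edgeless model is a limit of models with any prescribed condensation, and there are at least $p(p-1)$ condensations. The rate $k\log(ep/k)$ reflects graph structure once edge strengths are fixed, as in Proposition 3.2. The upper bound is instead stated in terms of margins, which may shrink as $s$ and $d$ grow. We do not determine the optimal joint dependence on $s$, $d$, and these margins.

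## A Related work: proof ingredients and their sources

| Result | Proof in OHP | Proof here |
|---|---|---|
| Main lower bound | KL bound by Taylor expansion, integration by parts, and matrix series; two packings; Fano | Pigeonhole and Fatou |
| Bound at fixed weights | The same | One Gaussian identity and Fano |
| Block exogeneity and sparse adjustment | Darmois–Skitovitch, Jacobi's minor identity, a rank argument, and block regression formulas | Darmois–Skitovitch and a dimension count |
| Accuracy of $\widehat D^{\rm up}$ | Covariance concentration, then bounds on coefficients, predictions, and scales | Covariance concentration and polarization |

**Lower bounds.** The noise law and both star families are taken from OHP, who obtain the right side of (3) below as an upper bound by Taylor expansion. Auddy and Yuan (2023) also use Gaussian and Rademacher variables in lower bounds for independent component analysis. Bounding a divergence between mixtures by revealing the mixture label is a standard device. For acyclic LiNG models, Genin and Mayo-Wilson (2020) discuss the failure of uniform consistency, and Jin (2026) determines how the bivariate sample cost depends on edge strength.

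**Population characterizations.** Detecting exogeneity by residual independence is the principle of DirectLiNGAM (Shimizu et al., 2011). Kawahara et al. (2010) extend it to blocks under correlation faithfulness, and Dai et al. (2022) apply the Darmois–Skitovitch theorem to subspaces of linear forms. The scalar tests and sparse adjustment in Theorem 4.1 are due to OHP. Identifiability of the condensation without principal invertibility is already known (Madaleno et al., 2026). Here that assumption is removed from the residual tests and from the guarantee for BlockExo.

## B Lower-bound proofs

### B.1 Noise law and regularity

Let $\varepsilon=(Z+\xi)/\sqrt2$, where $Z\sim N(0,I)$ and $\xi$ is an independent uniform vector in $\{\pm1\}^p$. This vector has a continuous density $q$. Its coordinates are independent and centered, with variance $1$ and fourth moment $5/2$, so they are non-Gaussian. Write $\mathbb P_B$ for the law of $(I-B)^{-1}\varepsilon$.

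**Lemma B.1.** *If $\|B\|_{\rm op}\le1/2$, Assumptions 2.1 and 2.2 hold with $(K,\lambda)=(2,4)$.*

*Proof.* Every principal submatrix of $I-B$ has its singular values in $[1/2,3/2]$. This gives Assumption 2.1 and places the eigenvalues of $\Sigma$ in $[4/9,4]$. A unit-variance linear form $Y$ equals $b^\top\varepsilon$ with $\|b\|_2=1$, so $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{tY}\le e^{t^2/2}$. Averaging over $t\sim N(0,1/2)$ gives $\mathbb Ee^{Y^2/4}\le\sqrt2$. ∎

### B.2 Proof of Theorem 3.1

Run the estimator on data from the edgeless law $\mathbb P_0^n$. One of the $N$ condensations, say $G_*$, is returned with probability at most $1/N$. Let $B$ be the adjacency matrix of a graph with condensation $G_*$, $s_{\max}\le s$, and $d_B\le d$.

For small $t>0$, the model $tB$ has condensation $G_*$ and lies in $\mathcal M_{p,s,d}(2,4)$ by Lemma B.1. As $t\downarrow0$, its density $|\det(I-tB)|\,q((I-tB)x)$ converges pointwise to $q(x)$. The joint densities of $n$ observations therefore also converge, and Fatou's lemma gives
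$$\liminf_{t\downarrow0}\mathbb P_{tB}^n(\widehat G^{\rm sc}\ne G_*)\ \ge\ \mathbb P_0^n(\widehat G^{\rm sc}\ne G_*)\ \ge\ 1-\frac1N.$$
This proves (1).

For the second assertion, the graphs with one edge show that $N\ge p(p-1)\ge2p$. Since $h\le p$, condition (2) gives $1\le n\le2p(1-\delta)$. Hence $1-1/N\ge\delta$. ∎

### B.3 Proof of Proposition 3.2

Since $\|B_S\|_{\rm op}=\beta$, Lemma B.1 gives both assumptions.

Let the estimator also see the signs $\xi$ of each observation. Under a matrix $B$, the law $\mathbb Q_B$ of $(y,\xi)=(\sqrt2X,\xi)$ has density
$$\text{const}\cdot|\det(I-B)|\exp\big(-\tfrac12\|(I-B)y-\xi\|^2\big).$$
Put $\Gamma=(I-B)^{-1}-I$. Under $\mathbb Q_B$ we have $y-\xi=Z+\Gamma(Z+\xi)$, so
$$\begin{aligned}\operatorname{KL}(\mathbb Q_B\|\mathbb Q_0)&=\log|\det(I-B)|+\tfrac12\mathbb E\big[\|Z+\Gamma(Z+\xi)\|^2-\|Z\|^2\big]\\&=\log|\det(I-B)|+\operatorname{tr}\Gamma+\|\Gamma\|_F^2.\end{aligned}\tag{3}$$

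This expression is unchanged by an orthogonal change of basis. In an orthonormal basis starting with $w,u_S$, the matrix $B_S$ is $\beta\begin{pmatrix}0&1\\ \theta&0\end{pmatrix}$ padded with zeros. Thus (3) equals $\beta^2$ for $\theta=0$. For $\theta=1$ it equals
$$\log(1-\beta^2)+\frac{2\beta^2}{1-\beta^2}+\frac{\beta^2}{(1-\beta)^2}+\frac{\beta^2}{(1+\beta)^2}\le\Big(-1+\frac83+4+1\Big)\beta^2\le7\beta^2.$$

We use Fano's inequality in the following standard form (cf. Yu, 1997). If $m\ge2$ laws each have KL divergence at most $a$ from a common law, then any test among them succeeds with probability at most $(a+\log2)/\log m$ under one of them. Here $a=7n\beta^2$, and distinct sets $S$ have distinct condensations. Their number is
$$m=\binom{p-1}{k}\ge\Big(\frac{3p}{4k}\Big)^k\ge e^{h(k)/5},$$
because $(3x/4)^5\ge ex$ for $x\ge2$. This proves the proposition. ∎

To deduce the theorem of OHP, take $\beta=1/2$ and $k=\max\{s-1,d\}$. Take $\theta=0$ if $k=d$, and $\theta=1$ otherwise. The family lies in $\mathcal M_{p,s,d}(2,4)$, and $s\le2k\le p$ gives $h(s)+h(d)\le3h(k)$. For $n\ge1$, the worst-case error is therefore at least $1-37n/[h(s)+h(d)]$.

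## C Population proofs

Like OHP, we use the Darmois–Skitovitch theorem (Darmois, 1953; Skitovitch, 1953). It states that if the $\varepsilon_i$ are independent and $\sum_i a_i\varepsilon_i$ is independent of $\sum_i b_i\varepsilon_i$, then $a_ib_i=0$ for every non-Gaussian $\varepsilon_i$.

Equip the space of linear forms in $X$ with the covariance inner product. Both $(X_i)$ and $(\varepsilon_i)$ are bases, and the second is orthogonal. Let $\mathcal X_T$ and $\mathcal E_T$ be the spans of the coordinates of $X_T$ and $\varepsilon_T$. Since $\varepsilon_i=X_i-\sum_jB_{ij}X_j$,
$$\varepsilon_i\in\mathcal X_T\quad\Longleftrightarrow\quad T\text{ contains }i\text{ and all its parents}. \tag{4}$$
For ancestral $F$, this gives $\mathcal E_F\subseteq\mathcal X_F$. The dimensions agree, so $\mathcal E_F=\mathcal X_F$.

### C.1 Proof of Theorem 4.1

The span of $e_C(P)$ is $U=\mathcal X_{C\cup P}\cap\mathcal X_P^\perp$, which has dimension $|C|$. Let $W$ be the span of $X_F$ and the residuals $e_j(C\cup P)$, $j\in R\setminus C$. These residuals are orthogonal to $U$, and $U+W$ contains every $X_i$. Hence
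$$U\perp\mathcal X_F\quad\Longrightarrow\quad W=U^\perp. \tag{5}$$

**(i) ⇒ (ii).** By (4), $\mathcal E_C\subseteq\mathcal X_{C\cup P}$. Also $\mathcal E_C$ is orthogonal to $\mathcal E_F\supseteq\mathcal X_P$. So $\mathcal E_C\subseteq U$, and the dimensions agree.

**(ii) ⇒ (iii).** Since $U=\mathcal E_C\perp\mathcal X_F$, (5) gives $W=\mathcal E_{V\setminus C}$. The two vectors in (iii) thus depend on disjoint sets of noises.

**(iii) ⇒ (iv).** This is immediate.

**(iv) ⇒ (i).** The covariance condition says that $U\perp\mathcal X_F=\mathcal E_F$, so $W=U^\perp$. Let $J$ index the noises that have a nonzero coefficient in some $e_c(P)$, $c\in C$. Then $U\subseteq\mathcal E_J$ and $J\cap F=\varnothing$.

Take $i\in J$ with $\varepsilon_i$ non-Gaussian. By Darmois–Skitovitch, $\varepsilon_i$ occurs in none of the residuals $e_j(C\cup P)$, $j\in R\setminus C$. It is also orthogonal to $\mathcal X_F$. Hence $\varepsilon_i\in W^\perp=U$.

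At most one index $i\in J$ remains. Choose an $e_c(P)$ in which $\varepsilon_i$ occurs and subtract its other terms, which all lie in $U$. This shows that $\varepsilon_i\in U$ too.

Thus $U=\mathcal E_J$ and $|J|=|C|$. By (4), the nodes of $J$ and all their parents lie in $C\cup P$. Since $J$ is disjoint from $P$, we get $J=C$, and (i) follows. ∎

### C.2 Proof of Corollary 4.2

Suppose $F\ne V$ is ancestral. A passing pair exists, namely $(R,F)$. For any passing pair $(C,P)$, both $F$ and $F\cup C$ are ancestral, so $C$ is a union of SCCs. Let $S$ be the first of these in a topological order of $G^{\rm sc}$. Then
$$P_{\rm ext}(S)\subseteq P_{\rm ext}(C)\subseteq P.$$
So $(S,P_{\rm ext}(S))$ passes, respects the search bounds, and has size at most $s_{\max}+d_B$. It is strictly smaller than $(C,P)$ unless the two pairs coincide.

The scan therefore stays in $\mathcal A$ and stops at a pair of the form $(S,P_{\rm ext}(S))$. The round outputs a true SCC with exactly its incoming edges, and $F\cup S$ is ancestral. Induction completes the proof. ∎

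## D Finite-sample proofs

### D.1 Sample variances

We use the standard sub-Gaussian covariance bound in the following form.

**Lemma D.1.** *Under Assumption 2.2, there is $c_1=c_1(K)\ge1$ such that, for $T\subseteq V$ and $1\le|T|\le x\le n$, with probability at least $1-4e^{-x}$,*
$$|\widehat{\operatorname{Var}}(Y)-\operatorname{Var}(Y)|\le c_1\sqrt{x/n}\,\operatorname{Var}(Y)\qquad\text{for all }Y\in\mathcal X_T.$$

*Proof.* Fix $Y$ of unit variance. Apply Bernstein's inequality to the sample mean of $Y^2$ and the sub-Gaussian Hoeffding inequality to that of $Y$. Since $x\le n$, they give $|\widehat{\operatorname{Var}}(Y)-1|\le(c_1/2)\sqrt{x/n}$ outside an event of probability $4e^{-4x}$.

Take a union bound over a $1/4$-net of the unit sphere of $\mathcal X_T$ with at most $9^{|T|}\le e^{3x}$ points. The largest absolute value of a quadratic form on the sphere is at most twice that on the net, which gives the claim. These tools are in Vershynin (2018, Chapters 2 and 4). ∎

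### D.2 Proof of Theorem 5.2

Set $\kappa=\max\{\lambda c_1,\sqrt2\,c_{\mathcal D}\}\ge1$. Write $\ell(t)=\ell(t;\delta)$, and let $t$ range over $1,\dots,\min\{p,s_{\max}+d_B\}$.

**Thresholds.** We have $2^tt^2(t+1)\le e^{3t}$ and $t\le h(t)\le h(s_{\max})+h(d_B)$, so $\ell(t)\le4L$. The sample-size condition then gives
$$\tau(t)\le\tfrac13\min\{1,\Delta_{\rm par},\Delta_{\mathcal D}\}. \tag{6}$$
In particular, $n\ge9\kappa^2\ell(t)\ge\max\{1,2c_{\mathcal D}\}\,\ell(t)$.

**Dependence scores.** Apply Assumption 5.1 with $2^{-t}\delta$ in place of $\delta$, noting that $\ell(t;2^{-t}\delta)\le2\ell(t)$. Outside an event of probability $2^{-t}\delta/3$, every candidate of size $t$ has
$$|\widehat D^{\rm out}-D^{\rm out}|\le\tau(t).$$

**Covariance scores.** Apply Lemma D.1 with $x=\ell(t)\ge t+1$ to all sets of size $\min\{t+1,p\}$. There are at most $p\binom pt\le pe^{h(t)}$ of them, so the total failure probability is at most $2^{-t}\delta/16$. Outside this event, the sample variance of every linear form in at most $t+1$ variables has relative error at most
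$$\eta=c_1\sqrt{\ell(t)/n}\le\tau(t)/\lambda\le1/3.$$
All required sample regressions are then nonsingular and have positive residual variance.

Fix a candidate of size $t$, with $c\in C$ and $k\in F$. Let $v(Y)=\min_{Y'\in\mathcal X_P}\operatorname{Var}(Y-Y')$, and let $\widehat v$ be its sample version. For $Y=X_c\pm X_k$, each form $Y-Y'$ involves at most $|P|+2\le t+1$ variables. Taking minima preserves the relative error, so
$$|\widehat v(Y)-v(Y)|\le\eta\,v(Y)\le2\lambda\eta.$$
The polarization identity
$$4\operatorname{Cov}(e_c(P),X_k)=v(X_c+X_k)-v(X_c-X_k)$$
holds both in the population and in the sample. Therefore
$$|\widehat D^{\rm up}-D^{\rm up}|\le\lambda\eta\le\tau(t).$$

**Decisions.** The failure probabilities sum over $t$ to less than $\delta$. Work outside these events, and take a candidate in $\mathcal A$ of size $t$.

If it passes, both population scores are zero, so it is accepted.

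If it does not pass, then either $e_C(P)\ne e_C(F)$, or $e_C(P)=e_C(F)$ and $P_{\rm ext}(C)\not\subseteq F$. Indeed, in the remaining case $(F,C,F)$ would pass, and condition (ii) of Theorem 4.1 would carry over to $(F,C,P)$. Hence $D^{\rm up}\ge\Delta_{\rm par}$ or $D^{\rm out}\ge\Delta_{\mathcal D}$. By (6), the corresponding empirical score is at least $2\tau(t)$, so the candidate is rejected.

Every candidate in $\mathcal A$ is thus judged correctly, and Corollary 4.2 gives $\widehat G^{\rm sc}=G^{\rm sc}$. ∎
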